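\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{defa}{Definition}
\newtheorem{ex}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ag}{\mathrm{v}}

\title{\LARGE \bf Worst-Case Decay of Semi-Periodic Opinion Dynamics:\\ An Interval-Packing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-varying Friedkin--Johnsen network is \emph{semi-periodic} if, within every window of $p$ steps, all agents are reached from $\epsilon$-stubborn agents along temporal paths with weights at least $w$. The known estimates certify a contraction of order $w^p$ per window, whatever the number $n$ of agents. We ask how slowly such a network can actually forget its initial opinions. For $n,p\ge2$, $0<w\le1/2$ and $0<\epsilon<1$, we determine the \emph{worst-case decay rate exactly}, in terms of a root of one explicit polynomial. For fixed $n,w,\epsilon$, the worst contraction per window has order $w^{(1-1/n)p}$, and it is attained by a trust-based network that switches periodically between two graphs. In the same parameter range we show that: (i) the \emph{stability radius} of the class under perturbations preserving substochasticity is exactly $\min\{\epsilon,2w\}$; (ii) nondecreasing unbounded window lengths $p(t)$ guarantee asymptotic stability \emph{if and only if} $\sum_t w^{(1-1/n)p(t)}/p(t)=\infty$; and (iii) for fixed $n\ge3$ and $w$, French--DeGroot dynamics with dynamic diameter at most $p$ has worst-case halving time $\Theta(p\,w^{-(1-2/n)p})$.
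\end{abstract}

\section{Introduction}

In the Friedkin--Johnsen model~\cite{FJ}, agents average the opinions of their neighbors, and stubborn agents also retain some attachment to an innate opinion. The model is stable when the initial opinions are eventually forgotten. When the network changes over time, one would like to read both stability and its speed from the temporal interaction graph.

Abedinzadeh and Akyol~\cite{AA} do this for the time-varying Friedkin--Johnsen (TVFJ) model through \emph{defected temporal graphs} (DTGs). These are time windows in which $\epsilon$-stubborn agents reach everyone along edges of weight at least $w$. They call a network \emph{semi-periodic} if every window of length $p$ is a DTG, and they prove exponential stability with decay rate $(1-\epsilon w^p)^{1/p}$.

Their proof cuts time into disjoint windows, so it uses only one out of every $p$ windows in the hypothesis. This raises the question studied here: \emph{what is gained from the overlapping windows, and which semi-periodic network is the slowest?}

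For a fixed number of agents, the gain is exponential in $p$. To make stubborn influence arrive with strength near $w^p$, the network must store and dilute it for nearly $p$ steps. Because the windows overlap, fresher influence must be in transit during that time. Each separately timed piece of influence occupies an agent, and there are only $n$ agents. Hence, once in every window, all agents have been reached by influence that is at most $(1-1/n)p$ steps old. We turn this counting argument into an exact formula.

\textbf{Related Work.} Proskurnikov, Tempo, Cao and Friedkin~\cite[Lemma~11]{PTCF} proved the contraction factor $1-\epsilon w^{p-1}$ for one window of length $p$. It is optimal if nothing is assumed about overlapping windows (Example~\ref{ex:block}). The closest sharp result is due to Angeli and Bliman~\cite{AB}. For consensus over a persistent hierarchy of given depth, they obtain a tight rate that does not depend on $n$. When $n\ge p$, our extremal network is time invariant, and for $\epsilon=w$ its matrix is a case of their comparison matrix. We regard that regime as an adaptation of their result. The new phenomenon occurs when there are fewer than $p$ agents, or fewer than $p$ steps with stubborn agents per window.

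For consensus, the standard estimates multiply minimal weights along temporal paths~\cite{BHOT}. Exponentially slow examples under other connectivity assumptions appear in~\cite{OT,CFN}, and Chazelle~\cite{Ch} gives sharp bounds for bidirectional and cut-balanced systems. Moreau~\cite{Mo} showed that unbounded intercommunication intervals can prevent consensus, and Lorenz~\cite{Lo} showed that sufficiently slow logarithmic growth does not. Our time stamps follow the notions of information latency~\cite{KKW} and age of information~\cite{KYG}. To our knowledge, the exponents $1-1/n$ and $1-2/n$ have not appeared before.

\textbf{Contributions.} For $n,p\ge2$, $0<w\le1/2$ and $0<\epsilon<1$, we obtain:
\begin{itemize}
\item The exact worst-case decay rate of semi-periodic networks, with an extremal network that is trust-based and periodic.
\item The exact rate, for arbitrarily large networks, when stubborn agents appear in at most $k$ steps of each window, where $2\le k\le\min\{n,p\}$.
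\item The exact worst-case rate under bounded perturbations that preserve substochasticity. The certified radius grows from less than $\epsilon w^p/p$ in~\cite{AA} to the optimal value $\min\{\epsilon,2w\}$.
\item A necessary and sufficient condition for nondecreasing unbounded window lengths to guarantee stability.
\item The order in $p$ of the worst-case halving time of French--DeGroot dynamics with dynamic diameter at most $p$, for fixed $n\ge3$ and $w$.
\end{itemize}

\textbf{Organization.} Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:temporal} develops the counting argument. Section~\ref{sec:rate} proves the decay bound, and Section~\ref{sec:trust} shows that it is attained. Sections~\ref{sec:robust}, \ref{sec:grow} and~\ref{sec:FD} treat perturbations, growing windows and consensus. Section~\ref{sec:concl} concludes.

\section{Preliminaries and Notation}
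\label{sec:prelim}

Vectors are set in bold, $\one$ is the all-ones vector, and $\mathbf e_i$ is the $i$-th unit vector. We use the norm $\|A\|=\max_i\sum_j|a_{ij}|$, so that $\|A\|=\max_i(A\one)_i$ for nonnegative $A$. Time intervals are sets of integers. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on $n,w,\epsilon$, but not on $p$.

\section{Opinion Dynamics Model}
\label{sec:model}

The agents are $\ag_1,\dots,\ag_n$, with expressed opinions $\mathbf x[t]$ and innate opinions $\mathbf s$. The TVFJ model is
\begin{equation}
\mathbf x[t+1]=\Lambda[t]W[t]\mathbf x[t]+(I-\Lambda[t])\mathbf s,\qquad t\ge0,
\label{eq:model}
\end{equation}
where $W[t]$ is row-stochastic and $\Lambda[t]$ is diagonal with entries $\lambda_i[t]\in[0,1]$. We call $(\Lambda[t],W[t])$ \emph{layer} $t$. It carries the state from time $t$ to time $t+1$. The transition matrix is
\[
\Phi(t,\tau)=\Lambda[t-1]W[t-1]\cdots\Lambda[\tau]W[\tau],\qquad \Phi(\tau,\tau)=I .
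\]
Agent $\ag_i$ is \emph{$\epsilon$-stubborn} in layer $t$ if $\lambda_i[t]\le1-\epsilon$.

\begin{defa}[Stability]
The model is \emph{asymptotically stable} if $\|\Phi(t,\tau)\|\to0$ as $t\to\infty$ for each $\tau$. It is \emph{exponentially stable} with decay rate $\gamma<1$ and growth factor $c$ if $\|\Phi(t,\tau)\|\le c\gamma^{t-\tau}$ for all $t\ge\tau\ge0$.
\end{defa}

\begin{defa}[Trust-Based Networks~\cite{AA}]
A network is \emph{trust-based} if there are a fixed row-stochastic matrix $\hat W$, fixed functions $f_i$, and neighbor sets $\mathcal N_i[t]$ with the following properties. Row $i$ of $W[t]$ is row $i$ of $\hat W$, restricted to $\mathcal N_i[t]$ and normalized, and $\lambda_i[t]=f_i(\mathcal N_i[t])$.
\end{defa}

\begin{asm}
\label{asm}
Throughout the paper, $n\ge2$, $p\ge2$, $0<w\le1/2$ and $0<\epsilon<1$.
\end{asm}

The restriction on $w$ holds automatically if some agent ever gives weight at least $w$ to two agents, one of whom may be itself.

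\section{Temporal Network Structure}
\label{sec:temporal}

The triple $(\ag_j,\ag_i,t)$ is a \emph{$w$-edge} if $w_{ij}[t]\ge w$, where $i=j$ is allowed. For $a\le b$, a \emph{$w$-path} from $(\ag_j,a)$ to $(\ag_i,b)$ is a sequence $j=i_a,\dots,i_b=i$ such that $(\ag_{i_t},\ag_{i_{t+1}},t)$ is a $w$-edge for $a\le t<b$. It is \emph{influential} if $\ag_j$ is $\epsilon$-stubborn in layer $a-1$. This is the timing convention of~\cite{PTCF}. We write $\mathcal G_{t_0}^{t_1}$ for the temporal graph formed by layers $t_0,\dots,t_1-1$.

\begin{defa}[DTGs and Semi-Periodicity~\cite{AA}]
The graph $\mathcal G_{t_0}^{t_1}$ is a \emph{DTG} if, for some $t'\in(t_0,t_1]$, every $(\ag_i,t')$ is the end of an influential path starting after time $t_0$. A network is \emph{semi-periodic with period $p$} if $\mathcal G_t^{t+p}$ is a DTG for every $t\ge0$.
\end{defa}

Any improvement of the known bound must use the overlap of the windows.

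\begin{ex}
\label{ex:block}
Take two agents and repeat the following $p$ layers. In the first, $W=I$ and $\Lambda=\mathrm{diag}(1-\epsilon,1)$. In all the others, $\Lambda=I$ and row~1 of $W$ is $(w,1-w)$. Row~2 is $(0,1)$, except in the last layer, where it is $(w,1-w)$. Each block of $p$ layers is a DTG, and $\Phi(p,0)\one=(1-\epsilon w^{p-1})\one$.
\end{ex}

To exploit the overlap, we attach a time stamp to each agent.

\begin{defa}[Birth Times, Peak Age and Width]
Fix an initial time $\tau$ and put $b_i[\tau]=\tau$ for all $i$. For $t\ge\tau$, let $B[t]=\min_jb_j[t]$ and
\[
b_i[t+1]=\begin{cases}
t+1,&\text{if $\ag_i$ is $\epsilon$-stubborn in layer $t$},\\
\max\bigl(\{B[t]\}\cup\{b_j[t]:w_{ij}[t]\ge w\}\bigr),&\text{otherwise}.
\end{cases}
\]
The $b_i[t]$ are the \emph{birth times}, and $\alpha[t]=t-B[t]$ is the \emph{peak age}. The \emph{width from $\tau$} is the maximum over $t\ge\tau$ of the number of distinct values among $b_1[t],\dots,b_n[t]$.
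\end{defa}

\begin{lem}
\label{lem:birth}
In a semi-periodic network with period $p$:
\begin{enumerate}
\item[(i)] $B[t]$ is nondecreasing, and a birth time $\beta$ present at time $t$ is present at every time in $[\beta,t]$;
\item[(ii)] $0\le\alpha[t]\le p-1$, and the width is at most $\min\{n,p\}$;
\item[(iii)] if any $p$ consecutive layers include at most $k$ layers with an $\epsilon$-stubborn agent, then the width from any $\tau\ge p$ is at most $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Each $b_i[t+1]$ equals either $t+1$ or one of the values $b_j[t]\le t$. This gives (i).

Birth times do not decrease along $w$-paths, and an influential path starting at time $a>\tau$ starts with birth time $a$. For $t\ge\tau+p$, the DTG $\mathcal G_{t-p}^t$ therefore gives $B[t]\ge B[t']>t-p$. For $t<\tau+p$, we have $B[t]\ge\tau>t-p$. All birth times at time $t$ thus lie in $(t-p,t]$, which proves (ii).

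For (iii), each birth time $\beta>\tau$ present at time $t$ comes from a layer $\beta-1\in[\max\{\tau,t-p\},t)$ with an $\epsilon$-stubborn agent. If the value $\tau$ is also present, then $[t-p,\tau)$ contains a further such layer. Otherwise all influential paths in $\mathcal G_{t-p}^t$ would start after $\tau$, forcing $B[t]>\tau$.
\end{proof}

The next lemma limits how often old birth times can occur.

\begin{lem}
\label{lem:pack}
Let $\mathcal J$ be a family of intervals, each with at most $p$ points, such that every integer lies in at most $k$ members. Let $\mathcal I$ consist of $p$ consecutive integers. For $J\in\mathcal J$ and $u\in J\cap\mathcal I$, call $u-\min J$ the age of the pair $(J,u)$. In any collection of distinct pairs, the $l$-th largest age is at most $p-\lceil l/k\rceil$.
\end{lem}

\begin{proof}
Discard the intervals that miss $\mathcal I$. Assigning the others greedily in order of their left endpoints splits them into $k$ classes of pairwise disjoint intervals. In particular there are at most $kp$ pairs, so $j:=\lceil l/k\rceil-1$ satisfies $0\le j<p$. Call a pair \emph{old} if its age is at least $p-j$.

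Each class has at most $j$ old pairs. This is clear if they all belong to one interval. Otherwise, let $J$ be the later of two intervals of the class that have old pairs. The first $p-j$ points of $J$ lie between two points of $\mathcal I$, so they belong to $\mathcal I$. They carry no old pair of this class, which leaves at most $j$ points that can.

Hence there are at most $kj<l$ old pairs, and the $l$-th largest age is at most $p-j-1$.
\end{proof}

\section{Decay Rate of Semi-Periodic Defected Networks}
\label{sec:rate}

For $2\le k\le p$, write $p=L_1+\dots+L_k$ with each $L_m\in\{\lfloor p/k\rfloor,\lceil p/k\rceil\}$, and set
\[
G(x)=\bigl(\epsilon+(1-\epsilon)x\bigr)\prod_{m=1}^k\bigl(w^{L_m}+(1-w^{L_m})x\bigr).
\]
This polynomial is strictly convex on $[0,1]$. It satisfies $G(0)=\epsilon w^p>0$, $G(1)=1$ and $G'(1)\ge1-\epsilon+k/2>1$. It therefore has exactly one fixed point $\xi\in(0,1)$. Define
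\begin{equation}
\mu=\mu_{k,p}(w,\epsilon):=\prod_{m=1}^k\frac1{1+(w^{-L_m}-1)\xi},\qquad\text{where }\ G(\xi)=\xi .
\label{eq:mu}
\end{equation}

\begin{thm}
\label{thm:upper}
Under Assumption~\ref{asm}, let $k=\min\{n,p\}$. Every semi-periodic network with $n$ agents and period $p$ satisfies
\begin{equation}
\|\Phi(t,\tau)\|\le\mu^{\lfloor(t-\tau)/p\rfloor-1},\qquad t\ge\tau\ge0 .
\label{eq:upper}
\end{equation}
In particular, it is exponentially stable with decay rate $\mu^{1/p}$ and growth factor $\mu^{-2}$.
\end{thm}

The proof assigns a contraction factor $\rho(a)$ to each peak age $a$. Put
\[
\nu=\frac{w^p(1-\xi)}{\xi},\qquad h(a)=\nu+w^a,\qquad\kappa=\epsilon+(1-\epsilon)\xi,\qquad
\rho(a)=\frac{h(a+1)}{h(a)}=1-(1-w)\frac{w^a}{h(a)} .
\]
Since $\nu>0$, the ratio $w^a/h(a)$ decreases with $a$. Thus $\rho$ is increasing, with values in $(0,1)$. From~\eqref{eq:mu} and $\xi=G(\xi)=\kappa w^p/\mu$ we obtain
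\begin{equation}
\frac{w^p}{h(p)}=\xi,\qquad \prod_{m=1}^k\frac{h(p)}{h(p-L_m)}=\mu=\kappa h(p).
\label{eq:ident}
\end{equation}

\begin{lem}
\label{lem:window}
Suppose that a semi-periodic network with period $p$ has width at most $k$ from $\tau$, where $2\le k\le p$. Then, for all $t\ge\tau$,
\begin{align}
\prod_{u=t}^{t+p-1}\rho(\alpha[u])&\le\mu,\label{eq:winA}\\
\prod_{u=B[t]}^{t-1}\rho(\alpha[u])&\le\kappa\,h(\alpha[t]).\label{eq:winB}
\end{align}
\end{lem}

\begin{proof}
Grouped by the residue of $l$ modulo $k$, the numbers $p-\lceil l/k\rceil$ for $1\le l\le p$ form the $k$ runs $p-1,p-2,\dots,p-L_m$. Since $\rho$ is increasing, the ages $a_1,\dots,a_p$ of any $p$ distinct pairs in Lemma~\ref{lem:pack} satisfy
\begin{equation}
\prod_{l=1}^p\rho(a_l)\le\prod_{m=1}^k\ \prod_{a=p-L_m}^{p-1}\rho(a)=\prod_{m=1}^k\frac{h(p)}{h(p-L_m)}=\mu .
\label{eq:major}
\end{equation}

For each value $\beta$ taken by $B$, let $J_\beta$ be the interval from $\beta$ to the last time at which $B=\beta$. By Lemma~\ref{lem:birth}, $J_\beta$ has at most $p$ points, and $\beta$ is present as a birth time throughout $J_\beta$. Each time therefore lies in at most $k$ of these intervals. The pair $(J_{B[u]},u)$ has age $\alpha[u]$, so~\eqref{eq:major} gives~\eqref{eq:winA}.

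For~\eqref{eq:winB}, let $\beta=B[t]$. Keep the intervals $J_{\beta'}$ with $\beta'<\beta$, all of which end before $t$. Replace $J_\beta$ by $\mathcal I=[\beta,\beta+p)$, and delete the remaining intervals. Each time still lies in at most $k$ intervals, because $J_\beta$ already contained $[\beta,t]$. Pair each $u\in\mathcal I$ with $J_{B[u]}$ if $B[u]<\beta$, and with $\mathcal I$ otherwise. The ages are $\alpha[u]$ for $\beta\le u<t$, followed by $\alpha[t],\alpha[t]+1,\dots,p-1$. Hence~\eqref{eq:major} reads
\[
\frac{h(p)}{h(\alpha[t])}\prod_{u=\beta}^{t-1}\rho(\alpha[u])\le\mu=\kappa h(p).\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:comp}
In the setting of Lemma~\ref{lem:window}, let $\mathbf y[t]$, $t\ge\tau$, be nonnegative vectors with $\mathbf y[\tau]=\one$, and let $M[t]=\max_iy_i[t]$. Suppose that
\begin{align}
y_i[t+1]&\le M[t]&&\text{for all }i,\label{eq:C1}\\
y_i[t+1]&\le(1-\epsilon)M[t]&&\text{if $\ag_i$ is $\epsilon$-stubborn in layer $t$},\label{eq:C2}\\
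y_i[t+1]&\le w\,y_j[t]+(1-w)M[t]&&\text{if $(\ag_j,\ag_i,t)$ is a $w$-edge}.\label{eq:C3}
\end{align}
Then $M[t]\le\mu^{\lfloor(t-\tau)/p\rfloor-1}$ for all $t\ge\tau$.
\end{lem}

\begin{proof}
We measure each agent against a moving average of $M$, defined by
\[
z[\tau]=h(0)/\nu,\qquad z[t+1]=wz[t]+(1-w)M[t].
\]
Let $d_i[t]=z[t]-y_i[t]$ and $d[t]=\min_id_i[t]=z[t]-M[t]$. Then
\begin{equation}
z[t+1]=z[t]-(1-w)d[t],\qquad z[t+1]-M[t]=w\,d[t].
\label{eq:z}
\end{equation}
Set $g[\tau]=1/\nu$, and $g[\beta]=\kappa z[\beta]$ for $\beta>\tau$. Taking $t=\tau$ in~\eqref{eq:winB} gives $\kappa h(0)\ge1$, so $g[\tau]\le\kappa z[\tau]$. Since also $z[t+1]\ge wz[t]>0$, the sequence $w^{-\beta}g[\beta]$ is nondecreasing.

We prove by induction on $t$ that
\begin{align}
d_i[t]&\ge w^{\,t-b_i[t]}\,g[b_i[t]]\quad\text{for all }i,\label{eq:I}\\
d[t]&\ge\frac{w^{\alpha[t]}}{h(\alpha[t])}\,z[t].\label{eq:II}
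\end{align}
By~\eqref{eq:z}, inequality~\eqref{eq:II} implies
\begin{equation}
z[t+1]\le\rho(\alpha[t])\,z[t].
\label{eq:III}
\end{equation}
At $t=\tau$, \eqref{eq:I} is an equality. Assume~\eqref{eq:I} at time $t$ and~\eqref{eq:II} at all times in $[\tau,t)$. Write $\beta=B[t]$ and $a=\alpha[t]$.

\medskip\noindent\emph{Step 1: \eqref{eq:II} holds at time $t$.}
By~\eqref{eq:I} and the monotonicity noted above,
\begin{equation}
d[t]\ge w^ag[\beta].
\label{eq:dmin}
\end{equation}
It suffices to show that $z[t]\le h(a)g[\beta]$. If $\beta=\tau$, then $\alpha[u]=u-\tau$ on $[\tau,t]$, and~\eqref{eq:III} telescopes to $z[t]\le z[\tau]h(a)/h(0)=h(a)g[\tau]$. If $\beta>\tau$, then~\eqref{eq:III} and~\eqref{eq:winB} give $z[t]\le\kappa h(a)z[\beta]=h(a)g[\beta]$.

\medskip\noindent\emph{Step 2: \eqref{eq:I} holds at time $t+1$.}
Suppose that $\ag_i$ is not $\epsilon$-stubborn in layer $t$. If $b_i[t+1]=b_j[t]$ for some $w$-edge $(\ag_j,\ag_i,t)$, then~\eqref{eq:C3} gives $d_i[t+1]\ge wd_j[t]$, and~\eqref{eq:I} follows. Otherwise $b_i[t+1]=\beta$, and \eqref{eq:C1}, \eqref{eq:z} and~\eqref{eq:dmin} give $d_i[t+1]\ge wd[t]\ge w^{a+1}g[\beta]$.

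Now suppose that $\ag_i$ is $\epsilon$-stubborn. By Step~1, \eqref{eq:III}, \eqref{eq:ident} and $a+1\le p$,
\[
wd[t]\ge\frac{w^{a+1}}{h(a)}z[t]\ge\frac{w^{a+1}}{h(a+1)}z[t+1]\ge\xi z[t+1].
\]
Hence~\eqref{eq:C2} and~\eqref{eq:z} yield
\[
d_i[t+1]\ge\epsilon z[t+1]+(1-\epsilon)wd[t]\ge\kappa z[t+1]=g[t+1].
\]
This completes the induction.

\medskip\noindent\emph{Step 3: the bound on $M$.}
For $t<\tau+p$ it is enough that $M[t]\le1$. Since $\alpha[u]\le u-\tau$ and $\rho$ is increasing, \eqref{eq:III} gives $z[\tau+p]\le h(p)/\nu$. For $t\ge\tau+p$, \eqref{eq:II}, \eqref{eq:III} and~\eqref{eq:winA} then give
\[
M[t]\le\frac{\nu z[t]}{h(\alpha[t])}\le\frac{\nu z[t]}{h(p)}\le\frac{z[t]}{z[\tau+p]}\le\mu^{\lfloor(t-\tau)/p\rfloor-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The vectors $\mathbf y[t]=\Phi(t,\tau)\one$ satisfy \eqref{eq:C1}--\eqref{eq:C3}, and $M[t]=\|\Phi(t,\tau)\|$. Apply Lemma~\ref{lem:birth}(ii) and Lemma~\ref{lem:comp}.
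\end{proof}

\begin{rem}
\label{rem:coeff}
The proofs of Lemmas~\ref{lem:window} and~\ref{lem:comp} never use that the coefficients in~\eqref{eq:C2} and~\eqref{eq:C3} equal the thresholds that select the stubborn agents and the edges. If these inequalities hold for the same agents and edges with coefficients $\epsilon'\in(0,1)$ and $w'\in(0,1/2]$, then the conclusion holds with $\mu_{k,p}(w',\epsilon')$.
\end{rem}

The following estimate makes the size of $\mu$ explicit.

\begin{cor}
\label{cor:size}
Let $S=\epsilon\sum_{m=1}^k(w^{p-L_m}-w^p)$ and $\delta=S+w^p$. Then $\ln(1/\mu)\ge\ln(1+S)$. If $\delta\le1/e$, then also $\ln(1/\mu)\le e^{e\delta}S$. Consequently, $(1-\mu)/S\to1$ as $p\to\infty$, uniformly in $2\le k\le p$. For fixed $n,w,\epsilon$ and $k=\min\{n,p\}$,
\[
1-\mu=\Theta\bigl(w^{(1-1/n)p}\bigr).
\]
\end{cor}

\begin{proof}
Since $\xi\ge G(0)=\epsilon w^p$, formula~\eqref{eq:mu} gives $1/\mu\ge1+S$. If $\delta\le1/e$, let $C=e^{e\delta}\le e$ and $\xi_0=C\epsilon w^p$. Then
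\[
G(\xi_0)\le\epsilon w^p(1+Cw^p)e^{CS}\le\epsilon w^pe^{C\delta}\le\xi_0 .
\]
Because $G(x)>x$ on $[0,\xi)$, we have $\xi\le\xi_0$, and~\eqref{eq:mu} gives $\ln(1/\mu)\le CS$. The last two claims follow from $\delta\le(p+1)w^{\lfloor p/2\rfloor}$, $|L_m-p/k|<1$ and $w^{p-L_m}-w^p\ge w^{p-L_m}/2$.
\end{proof}

\begin{ex}
Let $n=2$, $p=40$ and $w=\epsilon=1/2$. The bound of~\cite{PTCF} certifies a contraction of $2^{-40}$ per window. Corollary~\ref{cor:size} gives $1-\mu\approx2^{-20}$, about a million times more.
\end{ex}

\section{Extremal Trust-Based Opinion Dynamics}
\label{sec:trust}

We now build a network that keeps $k$ pieces of stubborn influence in a queue and dilutes them at every step.

\begin{defa}[Queue Network]
Let $2\le k\le n$. A \emph{queue network with $k$ positions} has two kinds of layers, which we describe by the zero-input update $\mathbf y^+=\Lambda W\mathbf y$:
\begin{align*}
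\text{hold:}\quad&y_m^+=wy_m+(1-w)y_k\quad(1\le m\le k);\\
\text{shift:}\quad&y_1^+=(1-\epsilon)y_k,\qquad y_m^+=wy_{m-1}+(1-w)y_k\quad(2\le m\le k).
\end{align*}
Agents $\ag_m$ with $m>k$ use the same row as $\ag_k$. All susceptibilities equal $1$, except that $\lambda_1=1-\epsilon$ in shift layers.
\end{defa}

\begin{lem}
\label{lem:queue}
A queue network is trust-based, and any interval of layers that contains at least $k$ shifts is a DTG.
\end{lem}

\begin{proof}
Before normalizing the rows of $\hat W$, let every agent place trust $1-w$ in $\ag_k$. In addition, let $\ag_m$ place trust $w$ in itself if $m<k$, and trust $w$ in $\ag_{\min\{m,k\}-1}$ if $m\ge2$. Each row of either layer is a normalized restriction of the corresponding row of $\hat W$. Set $f_1(\{\ag_k\})=1-\epsilon$, and let all other values of the $f_i$ on nonempty sets be $1$.

After each shift, an influential path starts at $\ag_1$. It stays in place during holds and advances one position at each later shift, until it reaches $\ag_k$. Immediately after the $k$-th shift of an interval, these paths cover $\ag_1,\dots,\ag_k$. The agents beyond $\ag_k$ are reached together with $\ag_k$.
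\end{proof}

\begin{thm}
\label{thm:lower}
Under Assumption~\ref{asm}, let $2\le k\le\min\{n,p\}$. The queue network with $k$ positions and shifts in the layers $r_l=\lfloor lp/k\rfloor$ is $p$-periodic and semi-periodic with period $p$. Moreover, $\mu_{k,p}(w,\epsilon)$ is an eigenvalue of $\Phi(p,0)$. Hence, for $k=\min\{n,p\}$ and every integer $q\ge1$,
\[
\mu^q\le\sup\|\Phi(qp,0)\|\le\mu^{q-1},
\]
where the supremum is over all semi-periodic networks with $n$ agents and period $p$. The worst-case decay rate of this class is exactly $\mu^{1/p}$.
\end{thm}

\begin{proof}
Extend the schedule to $l\in\mathbb Z$. We have $r_{l+k}=r_l+p$, and any $k$ consecutive gaps $r_{l+1}-r_l$ are $L_1,\dots,L_k$ in some order. Every window of length $p$ contains exactly $k$ shifts, so the network is semi-periodic by Lemma~\ref{lem:queue}.

For $r_l<t\le r_{l+1}$ and $1\le m\le k$, put $\beta_m[t]=r_{l-m+1}+1$ and $a[t]=t-\beta_k[t]$. On this range $\beta_k[t]+p=r_{l+1}+1$, and $a[t]$ runs from $p-(r_{l+1}-r_l)$ to $p-1$. Let $z[t]>0$, $t\in\mathbb Z$, solve $z[t+1]=\rho(a[t])z[t]$. Telescoping and~\eqref{eq:ident} give
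\[
z[t+p]=\mu z[t],\qquad \mu z[\beta_k[t]]=z[\beta_k[t]+p]=\frac{h(p)}{h(a[t])}z[t].
\]
Thus $\kappa z[\beta_k[t]]=z[t]/h(a[t])$. Define
\[
y_m[t]=z[t]-\kappa\,w^{\,t-\beta_m[t]}z[\beta_m[t]]\qquad(1\le m\le k),
\]
and $y_m=y_k$ for $m>k$. Then $y_k[t]=\nu z[t]/h(a[t])>0$, and so $wz[t]+(1-w)y_k[t]=z[t+1]$. Therefore
\[
wy_m[t]+(1-w)y_k[t]=z[t+1]-\kappa\,w^{\,t+1-\beta_m[t]}z[\beta_m[t]].
\]
In a hold layer the right side is $y_m[t+1]$. In a shift layer it is $y_{m+1}[t+1]$ for $m<k$. In a shift layer we also have $a[t]=p-1$ and $\beta_1[t+1]=t+1$, so
\[
y_1[t+1]=(1-\kappa)z[t+1]=(1-\epsilon)\frac{\nu z[t+1]}{h(p)}=(1-\epsilon)\frac{\nu z[t]}{h(p-1)}=(1-\epsilon)y_k[t].
\]
Thus $\mathbf y$ is a nonzero solution of the zero-input dynamics with $\mathbf y[p]=\mu\mathbf y[0]$. The remaining claims follow from Theorem~\ref{thm:upper}.
\end{proof}

The same formula applies to large networks in which stubbornness is intermittent.

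\begin{cor}
Let $2\le k\le\min\{n,p\}$. Consider the semi-periodic networks with period $p$ in which any $p$ consecutive layers include at most $k$ layers with an $\epsilon$-stubborn agent. Their worst-case decay rate is exactly $\mu_{k,p}(w,\epsilon)^{1/p}$, independently of $n$.
\end{cor}

\begin{proof}
Lemmas~\ref{lem:birth}(iii) and~\ref{lem:comp} give~\eqref{eq:upper} for $\tau\ge p$. The first $p$ layers affect only the growth factor. The network of Theorem~\ref{thm:lower} belongs to the class.
\end{proof}

\section{Robustness of the Decay Rate}
\label{sec:robust}

Following~\cite{AA}, consider the perturbed dynamics
\[
\mathbf x[t+1]=P[t]\mathbf x[t]+D[t]\mathbf s,\qquad P[t]=\Lambda[t]W[t]+E[t],
\]
where $P[t]$ and $D[t]$ are nonnegative, $D[t]$ is diagonal, and $(P[t]+D[t])\one=\one$. We call such a perturbation \emph{$\eta$-admissible} if $\|E[t]\|\le\eta$ for all $t$. For semi-periodic nominal networks, the radius certified in~\cite[Theorem~6]{AA} is less than $\epsilon w^p/p$. The optimal radius for the class depends on neither $p$ nor $n$.

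\begin{thm}
Under Assumption~\ref{asm}, let $k=\min\{n,p\}$, and consider nominal networks that are semi-periodic with period $p$.
\begin{enumerate}
\item[(i)] If $0\le\eta<\min\{\epsilon,2w\}$, then under every $\eta$-admissible perturbation the transition matrix satisfies~\eqref{eq:upper} with $\mu$ replaced by
\[
\mu'=\mu_{k,p}(w-\eta/2,\ \epsilon-\eta).
\]
Some nominal network and $\eta$-admissible perturbation attain the decay rate $(\mu')^{1/p}$.
\item[(ii)] If $\eta\ge\min\{\epsilon,2w\}$, then some nominal network has an $\eta$-admissible perturbation that is not asymptotically stable.
\end{enumerate}
\end{thm}

\begin{proof}
Put $w'=w-\eta/2$ and $\epsilon'=\epsilon-\eta$, and let $\mathbf y[t+1]=P[t]\mathbf y[t]$ with $\mathbf y[\tau]=\one$. Inequality~\eqref{eq:C1} holds because $P[t]$ is substochastic. The row of a nominally $\epsilon$-stubborn agent has sum at most $1-\epsilon'$, which gives~\eqref{eq:C2} with coefficient $\epsilon'$.

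For a nominal $w$-edge $(\ag_j,\ag_i,t)$, let $\sigma=\sum_{l\ne j}P_{il}[t]$. Then
\[
\sigma+P_{ij}[t]\le1,\qquad \sigma-P_{ij}[t]\le\lambda_i[t](1-2w_{ij}[t])+\eta\le1-2w+\eta,
\]
where the last step uses $w\le1/2$. Adding the two inequalities gives $\sigma\le1-w'$. Hence
\[
y_i[t+1]\le(1-\sigma)y_j[t]+\sigma M[t]\le w'y_j[t]+(1-w')M[t].
\]
The bound in (i) now follows from Remark~\ref{rem:coeff}.

Take the network of Theorem~\ref{thm:lower} as the nominal network. Replacing its parameters $(w,\epsilon)$ by $(w',\epsilon')$ is an $\eta$-admissible perturbation, and it attains the stated rate by the same theorem.

For (ii), replacing $(w,\epsilon)$ by $(w,0)$ is $\epsilon$-admissible and makes every $P[t]$ stochastic. Replacing $(w,\epsilon)$ by $(0,\epsilon)$ is $2w$-admissible and makes $y_k[t]$ constant.
\end{proof}

\section{Asymptotic Stability under Growing Windows}
\label{sec:grow}

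The sharp exponent also determines how fast the windows may grow.

\begin{thm}
\label{thm:grow}
Fix $n,w,\epsilon$ as in Assumption~\ref{asm}, and let $p(t)$ be a nondecreasing unbounded sequence of positive integers. The following are equivalent:
\begin{enumerate}
\item[(i)] every network with $n$ agents in which $\mathcal G_t^{t+p(t)}$ is a DTG for all large $t$ is asymptotically stable;
\item[(ii)] $\displaystyle\sum_{t\ge0}\frac{w^{(1-1/n)p(t)}}{p(t)}=\infty$.
\end{enumerate}
If (ii) fails, then (i) fails for a trust-based network that uses only two graphs.
\end{thm}

\begin{proof}
Write $\theta=1-1/n$.

\medskip\noindent\emph{Case 1: the series diverges.}
Let $N_m$ be the number of times $t$ with $p(t)=m$, and let $\Phi_m$ be the transition matrix across this stretch of layers. For large $m$, every window of length $m$ inside the stretch is a DTG. Continuing the stretch with layers in which all agents are $\epsilon$-stubborn gives a semi-periodic network with period $m$. Theorem~\ref{thm:upper} therefore yields
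\[
\|\Phi_m\|\le\exp\bigl(-(N_m/m-2)\ln(1/\mu_{n,m})\bigr).
\]
By Corollary~\ref{cor:size}, $\ln(1/\mu_{n,m})=\Theta(w^{\theta m})$. Since $\sum_mw^{\theta m}<\infty$ and $\sum_mN_mw^{\theta m}/m=\infty$, every tail product of the norms $\|\Phi_m\|$ is zero. This proves (i).

\medskip\noindent\emph{Case 2: the series converges.}
Choose $r_0$ with $p(r_0)\ge n$. Take the queue network with $n$ positions and shifts in the layers $r_0<r_1<\cdots$ given by
\[
r_{l+1}=r_l+\ell_l,\qquad \ell_l=\bigl\lfloor p(r_{\max\{l-n+1,0\}})/n\bigr\rfloor .
\]
The gaps $\ell_l$ are positive and nondecreasing, and $r_{l+n}-r_l\le p(r_l)$. For $r_l<t\le r_{l+1}$, the window $[t,t+p(t))$ thus contains $r_{l+1},\dots,r_{l+n}$. It is a DTG by Lemma~\ref{lem:queue}.

We claim that $\sum_lw^{\theta p(r_l)}<\infty$. If $l\ge n$ and $p(r_{l-n})=p(r_l)$, then $p$ equals $p(r_l)$ on $[r_{l-1},r_l)$, and this interval has at least $p(r_l)/(2n)$ points. Such indices contribute at most $2n$ times the series in (ii). Among the other indices $l\ge n$, each value of $p(r_l)$ occurs at most $n$ times, so they contribute at most $n\sum_mw^{\theta m}$. This proves the claim. Since $\ell_{l+n-1}=\lfloor p(r_l)/n\rfloor$, it follows that $\sum_lw^{(n-1)\ell_l}<\infty$.

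Telescoping gives
\[
\one-\Phi(t,\tau)\one=\sum_{u=\tau}^{t-1}\Phi(t,u+1)(I-\Lambda[u])\one=\epsilon\sum_{\tau\le r_l<t}\Phi(t,r_l+1)\mathbf e_1 .
\]
Until it reaches position $n$, the vector $\Phi(t,r_l+1)\mathbf e_1$ has a single nonzero entry, which is multiplied by $w$ in each layer. It reaches position $n$ after layer $r_{l+n-1}$, with value $w^{r_{l+n-1}-r_l}\le w^{(n-1)\ell_l}$. Its largest entry never increases afterwards. Hence
\[
(\Phi(t,\tau)\one)_n\ge1-\epsilon\sum_{r_l\ge\tau}w^{(n-1)\ell_l}\qquad\text{for all }t\ge\tau .
\]
The right side is positive for large $\tau$, so the network is not asymptotically stable.
\end{proof}

\begin{rem}
For $p(t)=\lceil a\ln(t+2)\rceil$ with $a>0$, stability is guaranteed exactly when
\[
a\le\frac{n}{(n-1)\ln(1/w)} .
\]
An argument with disjoint windows, as in~\cite{Lo}, reaches only $a\le1/\ln(1/w)$. Theorem~\ref{thm:grow} also shows that infinitely many disjoint DTGs of unrestricted length do not imply stability. Thus \cite[Theorem~1]{AA} needs a restriction on the lengths, such as the uniform bound in~\cite[Theorem~12]{PTCF}.
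\end{rem}

\section{Convergence Time of the French--DeGroot Model}
\label{sec:FD}

Setting $\Lambda[t]=I$ in~\eqref{eq:model} gives the time-varying French--DeGroot model~\cite{DG}. We say that its \emph{dynamic diameter} is at most $p$ if, for all $i,j,t$, there is a $w$-path from $(\ag_j,t)$ to $(\ag_i,t+p)$. The spread $R[t]=\max_ix_i[t]-\min_ix_i[t]$ is nonincreasing. The worst-case \emph{halving time} $T(n,p)$ is the least $T$ such that $R[T]\le R[0]/2$ for all such networks and all initial opinions.

Every entry of $\Phi(t+p,t)$ is at least $w^p$, which gives the standard bound $T(n,p)=O(pw^{-p})$. To be slow, however, the network must delay influence in two directions, and both queues draw on the same $n$ agents.

\begin{thm}
Let $n\ge3$ and $0<w\le1/2$. If the dynamic diameter is at most $p$, then for all $\tau\ge0$,
\begin{equation}
R[\tau+2p]\le\Bigl(1-\tfrac12\,w^{\,p+1-\lceil2p/n\rceil}\Bigr)R[\tau].
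\label{eq:FD}
\end{equation}
For fixed $n$ and $w$, as $p\to\infty$,
\[
T(n,p)=\Theta\bigl(p\,w^{-(1-2/n)p}\bigr).
\]
The lower bound holds even if all diagonal weights and all nonzero weights are at least $w$.
\end{thm}

\begin{proof}
\emph{Upper bound.}
We may assume $R[\tau]>0$ and normalize the opinions at time $\tau$ to have minimum $0$ and maximum $1$. Color $(\ag_i,t)$ \emph{high} if $x_i[t]\ge1/2$, and \emph{low} otherwise. If only one color occurs at some time in $[\tau,\tau+2p]$, then $R[\tau+2p]\le1/2$ and~\eqref{eq:FD} holds. So assume that both colors occur throughout.

Whenever it exists, let $\tilde b_i[t]-1$ be the latest time $u\ge\tau$ at which a $w$-path to $(\ag_i,t)$ starts from the opposite color. For $t\in\mathcal I=[\tau+p,\tau+2p)$ it exists, and $t-p<\tilde b_i[t]\le t$. By maximality, all points of such a path after the first have the same color and the same value of $\tilde b$ as $(\ag_i,t)$.

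For $t\in\mathcal I$, let $B_\chi[t]$ be the least value of $\tilde b_i[t]$ among agents of color $\chi$. For each value $\beta$ of $B_\chi$, let $J_{\chi,\beta}$ run from $\beta$ to the last $t\in\mathcal I$ with $B_\chi[t]=\beta$. This interval has at most $p$ points. At each of them, some agent has color $\chi$ and $\tilde b$-value $\beta$. Every time therefore lies in at most $n$ of these intervals.

Apply Lemma~\ref{lem:pack} with $k=n$ and $l=2p$ to the $2p$ pairs $(J_{\chi,B_\chi[t]},t)$. It gives a time $t\in\mathcal I$ and a color $\chi$ with $t-B_\chi[t]\le p-\lceil2p/n\rceil$. At this time, every agent of color $\chi$ is reached from the opposite color by a $w$-path with at most $\ell=p+1-\lceil2p/n\rceil$ edges. If $\chi$ is low, all opinions at time $t$ are at least $w^\ell/2$. If $\chi$ is high, all are at most $1-w^\ell/2$. This proves~\eqref{eq:FD}, and iterating it gives the upper bound on $T(n,p)$.

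\medskip\noindent\emph{Lower bound.}
The construction extends the idea of Moreau's three-agent example~\cite{Mo}. Let $p\ge n(n+2)$, $K=\lfloor p/n\rfloor-1\ge n+1$ and $m=n-2$. Call $\ag_1,\ag_2$ the \emph{poles} and the other $m$ agents the \emph{carriers}. For $l\in\mathbb Z$, let $\mathrm c_l$ be the carrier numbered $l\bmod m$. Let $\mathrm o_l$ be $\ag_1$ for even $l$ and $\ag_2$ for odd $l$.

A carrier always gives weight $w$ to itself and weight $1-w$ to the one agent it listens to. The schedule, restricted to layers $t\ge0$, is as follows.
\begin{itemize}
\item In layers $lK+1,\dots,lK+n-1$, carrier $\mathrm c_l$ listens to each of the other $n-1$ agents in turn.
\item In layers $lK+n,\dots,(l+m)K$, it listens to $\mathrm o_l$.
\item In layer $(l+m)K$, pole $\mathrm o_l$ gives weight $w$ to $\mathrm c_l$ and $1-w$ to itself. We call this a \emph{delivery}. Otherwise the poles keep their opinions.
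\end{itemize}
Every self-loop and every listed edge is a $w$-edge.

To bound the diameter, fix $(\ag_j,t)$ and let $l=\lceil t/K\rceil$. Paths from $(\ag_j,t)$ reach $\mathrm c_l$ and $\mathrm c_{l+1}$ while they listen to all agents in turn. They then reach both poles by the end of layer $(l+m+1)K$. In layer $(l+m+1)K+n$, every carrier listens to a pole. All agents are thus reached by time $(l+m+1)K+n+1\le t+nK+n\le t+p$.

Start with $x_1[0]=0$ and $x_2[0]=1$. For $-m\le l<0$, give $\mathrm c_l$ the initial opinion of $\mathrm o_l$. Let $U[t]=\max_{u\le t}x_1[u]$. Before a delivery to $\ag_1$ in layer $t$, the carrier either has listened only to $\ag_1$ since starting from $0$, or has listened to $\ag_1$ for the last $mK-n$ layers. Its opinion is therefore at most $U[t]+w^{mK-n}$, and the delivery increases $U$ by at most $w^{mK-n+1}$. The symmetric statement holds for $\ag_2$. There is one delivery every $K$ layers, so
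\[
R[NK]\ge1-Nw^{mK-n+1}\qquad(N\ge0).
\]
Hence $T(n,p)=\Omega(Kw^{-mK})$. Since $K\ge p/n-2$, this is $\Omega(pw^{-(1-2/n)p})$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

Requiring every sliding window to be defected is much stronger than requiring this of disjoint windows, because $n$ agents can delay at most $n$ separately timed pieces of influence. For $n,p\ge2$, $0<w\le1/2$ and $0<\epsilon<1$, this led to:
\begin{enumerate}
\item the exact worst-case decay rate $\mu^{1/p}$ of semi-periodic TVFJ networks, attained by a periodic trust-based network;
\item the exact stability radius $\min\{\epsilon,2w\}$ of this class under admissible perturbations;
\item a series test for nondecreasing unbounded window lengths; and
\item the sharp exponent $(1-2/n)p$ for consensus among $n\ge3$ agents with dynamic diameter at most $p$.
\end{enumerate}

Two questions remain open. Theorems~\ref{thm:upper} and~\ref{thm:lower} use $w\le1/2$ only to ensure $G'(1)>1$, and we have not determined the exact rate when $w>1/2$ and $G'(1)\le1$. Also, our worst case ranges over all trust matrices. For a prescribed trust graph, the exponent may depend on how long a queue that graph can support.

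\begin{thebibliography}{13}
\bibitem{FJ} N.~E. Friedkin and E.~C. Johnsen, ``Social influence networks and opinion change,'' \emph{Advances in Group Processes}, vol.~16, pp.~1--29, 1999.
\bibitem{AA} M.~H. Abedinzadeh and E.~Akyol, ``Stability and robustness of time-varying opinion dynamics: A graph-theoretic approach,'' arXiv:2510.01580, 2025.
\bibitem{PTCF} A.~V. Proskurnikov, R.~Tempo, M.~Cao, and N.~E. Friedkin, ``Opinion evolution in time-varying social influence networks with prejudiced agents,'' arXiv:1704.06900, 2017.
\bibitem{AB} D.~Angeli and P.-A. Bliman, ``Tight estimates for convergence of some non-stationary consensus algorithms,'' arXiv:0706.0630, 2007.
\bibitem{BHOT} V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis, ``Convergence in multiagent coordination, consensus, and flocking,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2005, pp.~2996--3000.
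\bibitem{OT} A.~Olshevsky and J.~N. Tsitsiklis, ``Convergence speed in distributed consensus and control,'' arXiv:math/0612682, 2006.
\bibitem{CFN} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak, ``Approximate consensus in highly dynamic networks: The role of averaging algorithms,'' arXiv:1408.0620, 2014.
\bibitem{Ch} B.~Chazelle, ``A sharp bound on the $s$-energy and its applications to averaging systems,'' arXiv:1802.01207, 2018.
\bibitem{Mo} L.~Moreau, ``Stability of multiagent systems with time-dependent communication links,'' \emph{IEEE Trans. Autom. Control}, vol.~50, no.~2, pp.~169--182, 2005.
\bibitem{Lo} J.~Lorenz, ``Convergence to consensus in multiagent systems and the lengths of inter-communication intervals,'' arXiv:1101.2926, 2011.
\bibitem{KKW} G.~Kossinets, J.~Kleinberg, and D.~Watts, ``The structure of information pathways in a social communication network,'' in \emph{Proc. ACM SIGKDD}, 2008.
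\bibitem{KYG} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{DG} M.~H. DeGroot, ``Reaching a consensus,'' \emph{J. Amer. Statist. Assoc.}, vol.~69, pp.~118--121, 1974.
\end{thebibliography}

\end{document}
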